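# Exact Computational Error Floor for Decentralized Convex Optimization with Biased Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stochastic methods with biased gradients stall at an error floor, which is usually attributed to missing information. We study this floor for smooth convex local objectives whose heterogeneity is bounded only at the optimum, and we show that part of it is computational. Consider $n\ge2$ agents with relative bias $0<M_f<1$, and fix all parameters except the dimension $d$. Under a nontriviality condition on the bias and heterogeneity, we give an explicit error level $\Phi$ with two properties. Momentum tracking reaches every error above $\Phi$ in a number of iterations independent of $d$. Every randomized algorithm needs $e^{\Omega(d)}$ queries in the worst case to reach a fixed error below $\Phi$, even with unlimited communication. If the local objectives share a minimizer and there is no absolute bias, then $\Phi=M_fLR^2/2$, where $L$ is the smoothness constant and $R$ bounds the initial distance, although every positive error is attainable. In this case we determine the exact exponent of the query complexity: error $\varepsilon LR^2/2$ with $0<\varepsilon\le M_f$ takes $\big(\frac{1-\varepsilon}{1-M_f}\big)^{d/2+o(d)}$ queries.

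## I. Introduction

In decentralized stochastic optimization, $n$ agents on a connected network solve

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where only agent $i$ has information about $f_i$. Decentralized SGD [2] slows down when the local objectives differ. Gradient tracking [3] and momentum tracking [4] remove this effect when the gradient estimates are unbiased.

Compression and inexact local computation make the estimates biased. The standard model bounds the squared bias of agent $i$ by $M_f\|\nabla f_i(x)\|^2+\sigma_f^2$. In this model, Xu et al. [1] proposed the momentum tracking method Biased-DMT. For $M_f\le1/256$, they state a stationarity bound with the floor $\mathcal O(M_f\zeta^2+\sigma_f^2)$, where $\zeta$ bounds the heterogeneity at every point. They observe that this uniform bound is unnecessary when $M_f=0$. For $M_f>0$ they interpret the residual error as an unavoidable physical effect, but give no lower bound.

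Uniformly bounded heterogeneity fails even for least squares, as soon as two agents have different Hessians. This leaves two questions. What is the floor without that assumption? Is it really caused by missing information?

We answer both questions for convex local objectives. Our contributions are as follows.

- **Exact Floor.** For $n\ge2$ and $0<M_f<1$, with heterogeneity $\zeta_*$ measured at the optimum, we compute the best worst-case error $\Phi$ attainable with subexponentially many queries. The formula holds under the nontriviality condition (4). Biased-DMT approaches $\Phi$ on every connected network (Theorem 1).

- **Physical and Computational Parts.** For $M_f$ bounded away from one, $\Phi$ has order $(\sqrt{M_f}\zeta_*+\sigma_f)R+M_fLR^2$. No number of queries removes the first term. Exponentially many queries remove the second (Theorem 2).

- **Exact Cost of Crossing the Floor.** For $\zeta_*=\sigma_f=0$, we determine the exponent of the query complexity at every error level (Theorem 3). The upper bound is the main technical step. It uses a random walk through which an agent reduces its own relative bias at the optimal exponential cost.

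We also derive a sharp threshold for strongly convex problems and an exact stationarity floor for nonconvex problems, both without absolute bias. Their further assumptions are stated in Corollaries 1 and 2.

## II. Related Work

### A. Decentralized Optimization and Tracking

With unbiased gradients, tracking methods [3], [4] need no uniform heterogeneity bound. Heterogeneity at the optimum is the usual measure in convex problems [5]. With biased gradients, Jiang et al. [6] analyzed decentralized SGD, and [1] added tracking to remove the network dependence from the floor.

### B. Optimization with Biased Gradients

For a single objective, relative errors below one do not prevent convergence at a dimension-free rate [7], [8]. Vasin and Gasnikov [9] recently proved that they change the polynomial dependence on the condition number. Absolute errors create a floor of order $\sigma_fR$ in convex problems [10]. Sangsiri and Tao [11] study such errors in distributed learning, and Shyam and Bullins [12] give lower bounds for biased derivatives in nonconvex problems.

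The closest earlier result is due to Beznosikov et al. [13]. They show that averaging biased compressed gradients can diverge on quadratics. Their example concerns one algorithm, and they repair it by error feedback, which requires the uncompressed gradient. Our lower bound covers every algorithm that sees only the biased oracle.

Several of our tools are classical. Singer and Vondrák [14] hide a random direction to obtain exponential lower bounds for erroneous value oracles. Belloni et al. [15] use random walks to minimize approximately convex functions. We also use simulated tempering [16], the relation between hitting times and electrical resistance [17], a spectral gap bound of Andrieu et al. [18], and perturbed iterate analysis [19].

### C. Summary of Theoretical Comparisons

Table I compares the results. Its first two rows use a stronger heterogeneity assumption, so our lower bounds do not contradict them.

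**Table I. Error floors.** The first two rows are quoted from [1]. Nonconvex rows measure $\|\nabla F\|^2$, and convex rows measure $F-F^*$.

| Result | Objectives | Heterogeneity | Floor | Queries below the floor |
|---|---|---|---|---|
| [6] | nonconvex | uniform | $\mathcal O(\zeta^2/\rho^2+M_f\zeta^2+\sigma_f^2)$ | – |
| [1] | nonconvex | uniform | $\mathcal O(M_f\zeta^2+\sigma_f^2)$ | – |
| Theorem 1, under (4) | convex | at the optimum | exactly $\Phi$ | at least $e^{\Omega(d)}$ |
| Theorem 3, $\sigma_f=0$ | convex | common minimizer | exactly $M_fLR^2/2$ | exact exponent |

## III. Preliminaries

### A. Notations

Norms are Euclidean for vectors and Frobenius for matrices. A bar over a quantity indexed by agents denotes its average. We write $t_+=\max\{t,0\}$, $\alpha=\sqrt{M_f}$ and $\mathbf J=\frac1n\mathbf 1\mathbf 1^\top$. Throughout, $n\ge2$ and $0<M_f<1$. Constants may depend on every fixed parameter, but never on $d$ or on the instance.

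### B. Algorithms

**Algorithm 1 (Biased-DMT [1]).** Fix $\eta>0$ and $\lambda\in(0,1]$. Let $\mathbf G^t$ collect the oracle answers at the columns $x_i^t$ of $\mathbf X^t$. Starting from $x_i^0=x^0$ and $\mathbf V^0=\mathbf M^0=\mathbf G^0$, iterate

$$\begin{aligned}\mathbf X^{t+1}&=\mathbf X^t\mathbf W-\eta\mathbf V^t,\\ \mathbf M^{t+1}&=(1-\lambda)\mathbf M^t+\lambda\mathbf G^{t+1},\\ \mathbf V^{t+1}&=\mathbf V^t\mathbf W+\mathbf M^{t+1}-\mathbf M^t.\end{aligned}\tag{2}$$

**Algorithm 2 (Averaged projections with bias reduction).** Fix $M'\in(0,M_f)$, $\eta\in(0,1)$ and $T$. Set $y_0=x^0$. For $t=0,\dots,T-1$:

1. Each agent applies the local procedure of Lemma 7 at $y_t$. It obtains an approximate projection $p_i$ onto a low sublevel set of its objective.
2. The agents compute $\bar p$ along a spanning tree and set $y_{t+1}=y_t-\eta(1-M')(y_t-\bar p)$.

The output is the average of $y_0,\dots,y_{T-1}$ with weights proportional to $(1+\eta M')^{-t}$.

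### C. Assumptions

**Assumption 1 (Objectives).** Each $f_i$ is convex and $L$-smooth. The function $F$ has a minimizer $x^*$, with value $F^*$, such that

$$\|x^0-x^*\|\le R,\qquad \frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\zeta_*^2.$$

**Assumption 2 (Network).** The graph is connected and undirected. Its mixing matrix $\mathbf W$ is doubly stochastic, and $\mathbf W-\mathbf J$ has operator norm at most $1-\rho$ for some $\rho>0$.

**Assumption 3 (Biased Oracle).** A query $(i,x)$ returns a fresh random vector whose law depends only on $(i,x)$. Its variance is at most $\sigma^2$, and its mean $g_i(x)$ satisfies

$$\|g_i(x)-\nabla f_i(x)\|^2\le M_f\|\nabla f_i(x)\|^2+\sigma_f^2.\tag{3}$$

Let $N_d(\mathcal E)$ be the least total number of queries with which a randomized algorithm outputs $\hat x$ satisfying $F(\hat x)-F^*\le\mathcal E$, with probability at least $2/3$ on every such instance in $\mathbb R^d$. The algorithm knows the parameters. Computation and communication are free.

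We call the parameters *nontrivial* if

$$\delta_*^2:=M_f\zeta_*^2+\sigma_f^2<(1-M_f)L^2R^2.\tag{4}$$

Define $\Phi=\inf_{M_f<\tau<1}\Phi_\tau$, where

$$\Phi_\tau=\frac{\tau LR^2}{2}+\frac{1-\tau}{2L}\left(\frac{M_f\zeta_*^2}{\tau-M_f}+\frac{\sigma_f^2}{\tau(1-M_f)}\right).\tag{5}$$

**Remark 1.** If (4) fails, then $\Phi=LR^2/2$, which the starting point already achieves. If (4) holds and $\sigma_f=0$, then

$$\Phi=\frac{M_fLR^2}{2}+\sqrt{M_f(1-M_f)}\,\zeta_*R-\frac{M_f\zeta_*^2}{2L}.\tag{6}$$

## IV. Convergence Analysis

We first prove the two lemmas that determine the floor. We then construct the local procedure that crosses it. All lemmas and proofs use the normalization $L=1$.

### A. Auxiliary Lemmas

**Lemma 1 (Dissipation Inequality).** Suppose Assumption 1 holds. Let $M_f<\tau<1$ and $\nu=(1-M_f)/(1-\tau)$. If the vectors $g_1,\dots,g_n$ satisfy (3) at $x$, then

$$-\langle\bar g,x-x^*\rangle\le\nu\Big[\frac\tau2\big(\|x-x^*\|^2-R^2\big)+\Phi_\tau-\big(F(x)-F^*\big)\Big].$$

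*Proof:* See Appendix A.

**Lemma 2 (Hidden Direction).** Let $p,b>0$ satisfy $(1-M_f)b^2=M_fp^2+\sigma_f^2$. Put

$$N^2=M_fp^2+(1-M_f)\sigma_f^2,\qquad s_1=M_fp/N,\qquad b_0=\sigma_f^2/N.$$

Let $0<s<s_1$, $0<t<1$ and $d>n$. There is a random instance satisfying Assumptions 1 and 3, with a noiseless oracle, on which the output of every algorithm with $Q$ queries obeys

$$F(\hat x)-F^*\ge\frac{R^2}2-\frac12\big(\sqrt{1-s^2}\,R-s\zeta_*-b_0\big)_+^2-\frac{t^2R^2}{2(1-t^2)}\tag{7}$$

and $\|\hat x-x^*\|^2\ge(1-t^2)R^2$, except with probability at most

$$Q\Big(\frac{1-s_1^2}{1-s^2}\Big)^{(d-n)/2}+(1-t^2)^{(d-n)/2}.\tag{8}$$

If $s^2\le1-1/n$, then $F$ is $s^2$-strongly convex.

*Proof:* See Appendix B.

Lemmas 3, 6 and 7 concern a single agent. Let $f$ be convex and $1$-smooth with $f(x^*)=\min f=0$, and put $K(\epsilon)=\{f\le\epsilon\}$. A *call* at $x$ returns a fresh random vector $g$, whose law depends only on $x$ and which always satisfies

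$$\|g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\varsigma.\tag{9}$$

**Lemma 3 (Coarse Projection).** Fix $\gamma>(1-M_f)^{-1/2}$ and $\epsilon,R_2>0$. There are $\epsilon'\in(0,\epsilon]$ and a procedure $\Pi$ with $\mathcal O(1)$ calls such that, if $\varsigma\le\epsilon'$ and $\|z-x^*\|\le R_2$, then always

$$\Pi(z)\in K(\epsilon),\qquad\|\Pi(z)-z\|\le\gamma\operatorname{dist}(z,K(\epsilon')).$$

*Proof:* See Appendix C.

We will improve the factor $\gamma$ by a random walk. The next lemma bounds the weight of the states in which the walk makes no progress. The one after it shows that the walk leaves those states.

**Lemma 4 (Change of Variables).** Let $\gamma>1$, $b\ge0$, $0\le m\le1-1/\gamma$ and $p,q,y\in\mathbb R^d$. Put

$$\beta_b^2=\frac{1+b}{1+\gamma^2b},\qquad \tilde y=\beta_bq+(1-\beta_b)y,$$

$$E_b(z,x)=\|z-p-m(y-p)\|^2+b\|z-x\|^2.$$

There is a map $\mathcal Az=\beta_bz+\text{const}$ with the following property. For every $x$ there is $x'\in\operatorname{conv}\{p,q,x\}$ such that, for all $z$,

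$$\begin{aligned}E_{\gamma^2b}(\mathcal Az,x')\le E_b(z,x)+\frac b{1+b}\Big[&m\big(\|p-\tilde y\|^2-\|x-\tilde y\|^2\big)\\&-m^2\big(\|p-y\|^2-\gamma^2\beta_b^2\|q-y\|^2\big)\Big].\end{aligned}$$

*Proof:* See Appendix D.

**Lemma 5 (Escape).** Let $P$ be a Markov kernel reversible for a finite measure $w$, and let $\mathcal D(h)=\langle h,(I-P)h\rangle_w$. Let $\pi,\pi'$ be probability measures and $\mathcal B$ a set. Suppose that, for some $B,\mathcal R>0$,

$$w(\mathcal B)\le B,\qquad\pi\le w,\qquad\pi'\le\frac{w}{8B},\qquad(\pi h-\pi'h)^2\le\mathcal R\,\mathcal D(h)\quad\text{for all }h\in L^2(w).$$

Start the chain from $\pi$ and stop it at an independent geometric time on $\{0,1,\dots\}$ with mean $T\ge16B\mathcal R$. Then the final state lies outside $\mathcal B$ with probability at least $1/2$.

*Proof:* See Appendix E.

**Lemma 6 (Improvement Step).** Fix $\gamma>(1-M_f)^{-1/2}$, $\beta\in(1/\gamma,1)$ and $\delta,\xi\in(0,1)$. There are $\omega,c>0$ such that every $\epsilon>0$ admits a level $\epsilon'\in(0,\epsilon]$ and a procedure with the following properties, for $\varsigma\le\epsilon'$ and large $d$.

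1. Given $y$ with $\|y-x^*\|\le1$ and $p\in K(\epsilon')$ with $\|p-y\|\le\gamma+2$, it makes $\mathcal O(d\beta^{-d}e^{5\delta d})$ calls and always returns a point $p^+\in K(\epsilon)$.
2. Let $q\in K(\epsilon')$ satisfy $\|p-y\|^2\ge\gamma^2\beta^2\|q-y\|^2+\xi$, and put $\tilde y=\beta q+(1-\beta)y$. With probability at least $c$,
$$\|p^+-\tilde y\|^2\le\|p-\tilde y\|^2-\omega.$$

*Proof:* See Appendix F.

**Lemma 7 (Bias Reduction).** Fix $M'\in(0,M_f)$ and $\delta,\xi,\epsilon_0,\varpi\in(0,1)$. If $\varsigma$ is a sufficiently small constant and $d$ is large, there is a procedure with at most $\big(\frac{1-M'}{1-M_f}\big)^{d/2}e^{\delta d}$ calls and the following guarantee. Given $y$ with $\|y-x^*\|\le1$, with probability at least $1-\varpi$ it returns $p$ such that, for some $\epsilon\le\epsilon_0$,

$$p\in K(\epsilon),\qquad\|p-y\|^2\le\frac{\operatorname{dist}(y,K(\epsilon))^2}{1-M'}+\xi.\tag{10}$$

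*Proof:* See Appendix G.

### B. Main Convergence Results

**Theorem 1 (Exact Floor).** Suppose Assumptions 1–3 and (4) hold.

(a) Let $\mathcal E>\Phi$, $\lambda\in(0,1]$ and $\varpi>0$. There are $\eta$ and $T$, independent of $d$, such that a geometrically weighted average of any agent's first $T$ Biased-DMT iterates has error at most $\mathcal E$ with probability at least $1-\varpi$.

(b) If $\mathcal E<\Phi$, then $N_d(\mathcal E)\ge e^{cd}$ for some $c>0$ and all large $d$.

*Proof:* See Appendix H.

**Theorem 2 (Physical Part of the Floor).** Suppose Assumptions 1–3 and (4) hold.

(a) If $\mathcal E>4(\alpha\zeta_*+\sigma_f)R/(1-\alpha)$, then $N_d(\mathcal E)\le e^{\mathcal O(d)}$.

(b) If $\mathcal E<\delta_*R/2$ and $d\ge n$, then $N_d(\mathcal E)=\infty$.

*Proof:* See Appendix I.

**Remark 2.** Formula (5) and Theorems 1(a) and 2(b) give

$$\tfrac12\max\{M_fLR^2,\delta_*R\}\le\Phi\le\tfrac12M_fLR^2+\frac{\delta_*R}{1-M_f}.$$

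For the upper estimate, take $\tau=M_f+\delta_*/(LR)$, or the nearest endpoint as a limit. Thus the term $\delta_*R$ reflects missing information, while the term $M_fLR^2$ reflects the cost of extracting it.

**Theorem 3 (Exact Exponent).** Suppose Assumptions 1–3 hold with $\zeta_*=\sigma_f=0$. For every $\varepsilon\in(0,M_f]$,

$$\lim_{d\to\infty}\frac1d\log N_d\Big(\frac{\varepsilon LR^2}{2}\Big)=\frac12\log\frac{1-\varepsilon}{1-M_f}.\tag{11}$$

Algorithm 2 comes within any prescribed margin of this exponent, with arbitrarily small constant failure probability. Its number of communication rounds is independent of $d$.

*Proof:* See Appendix J.

**Remark 3.** The exponent does not depend on $n$, $\rho$ or $\sigma$. By Lemma 3, a single agent can minimize its own objective to any fixed accuracy with $\mathcal O(1)$ calls. The exponential cost arises from finding a minimizer on which two or more agents agree.

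**Corollary 1 (Strongly Convex Threshold).** In the setting of Theorem 3, suppose also that $F$ is $\mu$-strongly convex, with $\kappa=L/\mu\ge n/(n-1)$. Fix $0<r<R$. The number of queries needed to achieve $\|\hat x-x^*\|\le r$ with probability $2/3$ is bounded in $d$ if $M_f\kappa<1$. If $M_f\kappa\ge1$, it equals

$$\Big(\frac{1-1/\kappa}{1-M_f}\Big)^{d/2}e^{o(d)}.$$

**Corollary 2 (Nonconvex Floor).** Suppose Assumptions 2 and 3 hold with $\sigma_f=0$ and $M_f\le1-1/n$. Replace Assumption 1 by $L$-smoothness of each $f_i$ and the condition $F(x^0)-\frac1n\sum_i\inf f_i\le\Delta_0$, where $\Delta_0>0$. For every $\epsilon>0$, a randomly chosen iterate of Biased-DMT satisfies

$$\mathbb E\|\nabla F(\hat x)\|^2\le2M_fL\Delta_0+\epsilon$$

after a number of iterations independent of $d$. Every algorithm needs $e^{\Omega(d)}$ queries to guarantee the bound $2M_fL\Delta_0-\epsilon$.

*Proofs:* See Appendix K.

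## V. Numerical Illustration

We evaluate the lower bound; no simulation is involved. Take two agents with a common minimizer, $\sigma_f=0$, $\kappa=1000$ and $M_f=1/256$, the largest bias allowed in [1]. Apply (8) with $s^2=1/\kappa$ and $s_1^2=M_f$. In dimension $d=10^5$, halving the distance to the solution takes more than $10^{62}$ queries. In dimension $10^3$, the same bound is below five queries, so it would not be visible on small benchmarks. If $\kappa<256$, a dimension-free number of queries suffices.

## VI. Conclusion

For smooth convex objectives with heterogeneity bounded at the optimum, we computed the exact error floor of subexponential algorithms under biased gradients. Momentum tracking approaches this floor. Part of the floor is computational, and for a common minimizer without absolute bias we found the exact exponential cost of crossing it.

The lower bounds are worst-case over the oracles in Assumption 3 and do not apply to every particular compressor. We have not optimized the iteration count in Theorem 1(a), and the constants in Theorem 3 are very large. The exact exponent for $\zeta_*+\sigma_f>0$ remains open.

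## Appendix

### A. Proof of Lemma 1

Put $z=x-x^*$, $r=\|z\|$, $b=\|\nabla F(x)\|$ and

$$a^2=\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)-\nabla f_i(x^*)\|^2.$$

Convexity and smoothness give

$$f_i(x)-f_i(x^*)\le\langle\nabla f_i(x),z\rangle-\tfrac12\|\nabla f_i(x)-\nabla f_i(x^*)\|^2.$$

Averaging yields $F(x)-F^*\le\langle\nabla F(x),z\rangle-\frac12(a^2+b^2)$. By (3) and the triangle inequality,

$$\|\bar g-\nabla F(x)\|^2\le M_f\big(b^2+(\zeta_*+a)^2\big)+\sigma_f^2.$$

Since $\nu>1$, Young's inequality shows that $-\langle\bar g,z\rangle+\nu(F(x)-F^*)$ is at most

$$(\nu-1)br-\frac\nu2(a^2+b^2)+\frac\tau2r^2+\frac{M_fb^2+M_f(\zeta_*+a)^2+\sigma_f^2}{2\tau}.$$

We have $\nu\tau-M_f=\nu-1=(\tau-M_f)/(1-\tau)$. Hence the terms involving $b$ are at most $(\nu-1)\tau r^2/2$. The terms involving $a$ are at most $\nu M_f(1-\tau)\zeta_*^2/(2(\tau-M_f))$. The total is at most $\nu[\frac\tau2(r^2-R^2)+\Phi_\tau]$. ∎

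### B. Proof of Lemma 2

**The instance.** Take $x^0=0$. Let $e_1,\dots,e_n$ be the unit vertices of a regular simplex centered at zero in a subspace $E$ of dimension $n-1$. Let $v$ be a uniform unit vector in $E^\perp$. With $c=\sqrt{1-s^2}$, define

$$v_i=cv+se_i,\qquad z_i=Rv-\zeta_*e_i,$$

$$f_i(x)=\tfrac12\|x-z_i\|^2-\tfrac12\big(\langle v_i,z_i-x\rangle-b_0\big)_+^2.$$

The function $f_i$ is continuously differentiable, with Hessian $I$ or $I-v_iv_i^\top$ off a hyperplane. It is therefore convex and $1$-smooth. Since $\nabla f_i(Rv)=\zeta_*e_i$, Assumption 1 holds with $x^*=Rv$. If $P_E$ is the projection onto $E$, then almost everywhere

$$\nabla^2F\succeq I-c^2vv^\top-\frac{s^2}{n-1}P_E.$$

This proves the claim about strong convexity.

**The oracle.** The point $a_i=z_i-(R/c)v_i=-(\zeta_*+Rs/c)e_i$ does not depend on $v$. For a query $x$, put $y=x-a_i$. The oracle returns the *decoy* $(1-M_f)y$ if this vector satisfies (3), and returns $\nabla f_i(x)$ otherwise.

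For any vector $u$,

$$\|u-(1-M_f)y\|^2-M_f\|u\|^2=(1-M_f)\big(\|u-y\|^2-M_f\|y\|^2\big).$$

So the decoy is admissible exactly when $\|\nabla f_i(x)-y\|^2\le M_f\|y\|^2+\sigma_f^2/(1-M_f)$. Direct differentiation gives

$$\nabla f_i(x)=y-\min\{R/c,\ \langle v_i,y\rangle+b_0\}\,v_i.$$

Since $s_1^2/M_f+(1-M_f)\sigma_f^2/N^2=1$, Cauchy–Schwarz gives

$$(s_1\|y\|+b_0)^2\le M_f\|y\|^2+\frac{\sigma_f^2}{1-M_f}.$$

Hence the decoy is returned whenever $|\langle v_i,y\rangle|\le s_1\|y\|$.

**Hiding $v$.** For a fixed unit vector $u\in E^\perp$, the variable $1-\langle u,v\rangle^2$ has law $\mathrm{Beta}(\frac{d-n}2,\frac12)$. Rescaling the beta integral gives

$$\Pr\big(|\langle u,v\rangle|>t\big)\le(1-t^2)^{(d-n)/2}.\tag{12}$$

Let $y_\perp$ be the component of $y$ in $E^\perp$. If $|\langle y_\perp,v\rangle|\le t_1\|y_\perp\|$, then $\langle v_i,y\rangle^2\le(s^2+c^2t_1^2)\|y\|^2$. This bound equals $s_1^2\|y\|^2$ when $1-t_1^2=(1-s_1^2)/(1-s^2)$.

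Run the algorithm with decoy answers only. Its queries and output are then independent of $v$. Apply (12) and a union bound. Except with probability (8), this run agrees with the true run, and the component $x$ of $\hat x$ in $E^\perp$ satisfies $|\langle x,v\rangle|\le t\|x\|$. On this event, $\|\hat x-x^*\|^2\ge(1-t^2)R^2$.

**The error.** The function $F$ is invariant under the symmetries of the simplex, and the orbit of $\hat x$ has average $x$. Thus $F(\hat x)\ge F(x)$. Put

$$h(\xi)=\tfrac12\xi^2-\tfrac12(c\xi-s\zeta_*-b_0)_+^2.$$

This function is convex, and $0\le h'(R)\le R$. Therefore

$$\begin{aligned}F(x)-F^*&=h(R-\langle x,v\rangle)+\tfrac12\big(\|x\|^2-\langle x,v\rangle^2\big)\\&\ge h(R)-Rt\|x\|+\tfrac12(1-t^2)\|x\|^2.\end{aligned}$$

Minimizing over $\|x\|$ gives (7). ∎

### C. Proof of Lemma 3

Choose $\alpha_1\in(\alpha,1)$ and $\gamma_1<\gamma$ with $\chi:=\sqrt{1-\alpha_1^2}-1/\gamma_1>0$ and $\gamma_1>1$. Put

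$$\vartheta=\frac{(1-\alpha)\epsilon}{4(1+\gamma)R_2},\qquad\epsilon'=\min\Big\{\epsilon,\frac{\vartheta^2}{32},\frac{(\alpha_1-\alpha)\vartheta}2\Big\},\qquad h=\frac\vartheta8\min\{\chi,\gamma-\gamma_1\}.$$

A call is *successful* if $\|g\|\le\vartheta$. At an unsuccessful call, (9) gives $\|\nabla f(x)\|\ge\vartheta/2$ and $\|g-\nabla f(x)\|\le\alpha_1\|\nabla f(x)\|$. Consequently,

$$f(x)\ge\vartheta^2/8>\epsilon',\qquad\Big\langle\nabla f(x),\frac g{\|g\|}\Big\rangle\ge\sqrt{1-\alpha_1^2}\,\|\nabla f(x)\|.$$

**The procedure.** Call at $z$, and return $z$ if the call succeeds. Otherwise, for each positive multiple $r$ of $h$ up to $\gamma_1R_2+h$, start at $z$ and iterate

$$x^+=x-h\frac g{\|g\|}+h\,\mathbb 1\{\|x-z\|>r\}\frac{z-x}{\|z-x\|}.$$

Stop at a successful call or after $\lceil R_2^2/h^2\rceil+1$ calls. Return the successful point closest to $z$.

**Distance.** Suppose the first call fails. Let $q$ be the projection of $z$ onto $K(\epsilon')$, and put $D=\|z-q\|\le R_2$. Since $\|\nabla f(q)\|\le\sqrt{2\epsilon'}\le\vartheta/4$, we have $D\ge\vartheta/4$.

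Consider a radius $r\in[\gamma_1D,\gamma_1D+h]$. A step from outside the ball $B(z,r)$ does not increase the distance to $z$. So all iterates lie within $r+h\le\gamma D$ of $z$.

At an unsuccessful call, $f(x)>f(q)$, so convexity gives $\langle\nabla f(x),z-x\rangle\le D\|\nabla f(x)\|$. Every step therefore decreases $f$ by at least

$$h\chi\|\nabla f(x)\|-2h^2\ge2h^2.$$

Since $f(z)\le R_2^2/2$, this run succeeds within its budget.

**Value.** The returned point has gradient norm at most $2\vartheta/(1-\alpha)$ and lies within $(1+\gamma)R_2$ of $x^*$. By convexity, its value is at most $\epsilon$. ∎

### D. Proof of Lemma 4

Translate so that $p=0$. Write $\beta=\beta_b$, $b'=\gamma^2b$, $k=b/(1+b)$ and $k'=b'/(1+b')=\gamma^2\beta^2k$. Completing the square gives

$$E_b(z,x)=(1+b)\Big\|z-\frac{my+bx}{1+b}\Big\|^2+k\|x-my\|^2.$$

Set $\theta=1/(\gamma^2\beta)\le1/\gamma$ and $x'=\theta x+mq$. Since $\theta+m\le1$, we have $x'\in\operatorname{conv}\{0,q,x\}$. Define

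$$\mathcal Az=\frac{my+b'x'}{1+b'}+\beta\Big(z-\frac{my+bx}{1+b}\Big).$$

This map does not depend on $x$, because $k'\theta=\beta k$. As $(1+b')\beta^2=1+b$, the first squares in the two energies agree. Hence

$$\begin{aligned}E_{b'}(\mathcal Az,x')-E_b(z,x)&=k'\|\theta x+m(q-y)\|^2-k\|x-my\|^2\\&=k\Big[-(1-\gamma^{-2})\|x\|^2+2m\langle x,\tilde y\rangle-m^2\big(\|y\|^2-\gamma^2\beta^2\|q-y\|^2\big)\Big].\end{aligned}$$

Finally, $m\le1-\gamma^{-2}$ bounds the first two terms in the bracket by $m(\|\tilde y\|^2-\|x-\tilde y\|^2)$. ∎

### E. Proof of Lemma 5

Let $h_0$ be the density of $\pi$, and let $h$ be the density of the final state, both with respect to $w$. Summing the geometric series gives $h+T(I-P)h=h_0$. Taking the inner product with $h$,

$$\|h\|_w^2+T\mathcal D(h)=\pi h=:H.$$

Suppose the final state lies in $\mathcal B$ with probability greater than $1/2$. Cauchy–Schwarz gives $H\ge\|h\|_w^2>1/(4B)$. Then

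$$(H-\pi'h)^2\le\frac{\mathcal RH}T\le\frac H{16B}<\frac{H^2}4,$$

so $\pi'h>1/(8B)$. This contradicts $\pi'\le w/(8B)$ and $\int h\,dw=1$. ∎

### F. Proof of Lemma 6

We use the lower bound in [18, Theorem 1], which does not require second derivatives. Let $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U$ is $\mu_U$-strongly convex and $L_U$-smooth. Let $\mathcal D_\pi$ be the Dirichlet form of the Metropolis chain with proposal increments $\mathcal N(0,I/(L_Ud))$. Then, for a universal constant $C$,

$$\operatorname{Var}_\pi h\le C\,\frac{L_Ud}{\mu_U}\,\mathcal D_\pi(h).\tag{13}$$

**Step 1: Constants.** Put $R_0=\gamma+2$ and

$$\bar b=\frac{1-\beta^2}{\gamma^2\beta^2-1},\qquad\bar m=1-\frac1\gamma,\qquad a=\log\frac1\beta+4\delta,$$

$$\Lambda=\frac{a(1+\bar b)}{\bar b\,\bar m^2\xi},\qquad\omega=\frac\delta\Lambda,\qquad A=\tfrac12\log(1+\gamma^2\bar b)+\Lambda R_0^2.$$

In the notation of Lemma 4, $\beta_{\bar b}=\beta$, and $\beta_b\ge\beta$ for $b\le\bar b$.

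Normalize Lebesgue measure so that $\int e^{-\Lambda d\|z\|^2}dz=1$. Choose a constant $R_1$ so large that the ball $\Omega=B(p,R_1)$ satisfies

$$\int_{\Omega^c}e^{-\Lambda d\|z-o\|^2}dz\le e^{-(A+a+1)d}\quad\text{whenever }\|o-p\|\le R_0.\tag{14}$$

This is possible because the integral is at most $2^{d/2}e^{-\Lambda d(R_1-R_0)^2/2}$.

**Step 2: Layers.** Let $S$ be even. Let $(b_k,m_k)$, $0\le k\le S$, move in $S/2$ equal steps from $(0,0)$ to $(\bar b,0)$, and then in $S/2$ equal steps to $(\bar b,\bar m)$. Put $o_k=p+m_k(y-p)$. For a closed convex set $K\ni p$, define

$$U_k^K(z)=\|z-o_k\|^2+\gamma^2b_k\operatorname{dist}(z,K)^2,\qquad Z_k^K=\int e^{-\Lambda dU_k^K}dz,$$

and let $\pi_k^K$ be the probability density $e^{-\Lambda dU_k^K}/Z_k^K$.

Since $\operatorname{dist}(z,K)\le\|z-p\|$, a Gaussian integral gives $e^{-Ad}\le Z_k^K\le1$. By (14), $\pi_k^K(\Omega)\ge1/2$.

Choose the constant $S$ so that $\Lambda|U_{k+1}^K-U_k^K|\le\delta$ on $\Omega$, for all $k$ and $K$. Then $Z_{k+1}^K\le2e^{\delta d}Z_k^K$. Hence $\pi_{k+1}^K\ge\frac12e^{-2\delta d}\pi_k^K$ on $\Omega$, and

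$$\int\min\{\pi_k^K,\pi_{k+1}^K\}\,dz\ge\tfrac14e^{-2\delta d}.\tag{15}$$

**Step 3: Levels and guesses.** Let $J=\lceil(S+1)A/\delta\rceil$ and $\epsilon_0=\epsilon$. Let $\epsilon_j$ be the level that Lemma 3 assigns to $\epsilon_{j-1}$, with $R_2=R_0+R_1+1$. Set $\epsilon'=\epsilon_J$, and write $U_{k,j},Z_{k,j}$ for the quantities associated with $K(\epsilon_j)$.

The numbers $\log(Z_{k,j-1}/Z_{k,j})$ are nonnegative, and their sum over $j$ and $k$ is at most $(S+1)Ad$. So there are $j\in\{1,\dots,J\}$ and $\ell_0,\dots,\ell_S\in\delta\mathbb Z\cap[0,A+\delta]$ such that

$$Z_{k,j-1}\le e^{\delta d}Z_{k,j},\qquad1\le e^{\ell_kd}Z_{k,j}\le e^{\delta d}\qquad\text{for all }k.\tag{16}$$

The procedure guesses these numbers uniformly. The guess is correct with a constant probability that does not depend on $\epsilon$. Assume from now on that it is correct, and write $\pi_k=\pi_k^{K(\epsilon_j)}$.

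**Step 4: The walk.** A state is a triple $(k,z,x)$. For $z\in\Omega$, the *response* $x=\Pi(z)\in K(\epsilon_{j-1})$ is computed by Lemma 3. For $z\notin\Omega$, set $x=z$. Let $\Pi(z,dx)$ be the law of the response. Define

$$E_k(z,x)=\|z-o_k\|^2+b_k\|z-x\|^2,$$

$$w(k,z,x)=\exp\big(d\,[\ell_k+a\mathbb 1\{k=S\}-\Lambda E_k(z,x)]\big).$$

We also write $w$ for the finite measure with this density with respect to counting measure in $k$ and $dz\,\Pi(z,dx)$.

With probability $1/3$ each, the walk proposes $(k+1,z)$, $(k-1,z)$ or $(k,z+\mathcal N(0,I/(L_Ud)))$, where $L_U=2\Lambda d(1+\gamma^2\bar b)$. Proposals with $k$ out of range are rejected. The walk computes a fresh response and accepts with the Metropolis probability for $w$. It is reversible for $w$, and each step costs $\mathcal O(1)$ calls.

Lemma 3 gives $E_k(z,x)\le U_{k,j}(z)$. By (16),

$$w(k,z,x)\ge\pi_k(z),\qquad w(S,z,x)\ge e^{ad}\pi_S(z).\tag{17}$$

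Start the walk from $\tilde\pi_0$, where $\tilde\pi_k=\pi_k(z)\,dz\,\Pi(z,dx)$ on layer $k$. This is possible because $\pi_0$ is a known Gaussian.

**Step 5: Resistance.** For a test function $h$, put $h_k(z)=\int h(k,z,x)\,\Pi(z,dx)$. By (17) and Jensen's inequality,

$$3\mathcal D(h)\ge\sum_k\mathcal D_{\pi_k}(h_k)+\sum_{k<S}\int\min\{\pi_k,\pi_{k+1}\}(h_k-h_{k+1})^2dz.$$

The potential $\Lambda dU_{k,j}$ is $2\Lambda d$-strongly convex and $L_U$-smooth. So (13) gives $\operatorname{Var}_{\pi_k}h_k\le\mathcal O(d)\,\mathcal D_{\pi_k}(h_k)$.

Write the difference of the means as

$$\pi_kh_k-\pi_{k+1}h_{k+1}=(\pi_kh_k-h_k)+(h_k-h_{k+1})+(h_{k+1}-\pi_{k+1}h_{k+1}).$$

Square this identity and integrate against $\min\{\pi_k,\pi_{k+1}\}$. Using (15) and summing over $k$, we obtain

$$(\tilde\pi_0h-\tilde\pi_Sh)^2\le\mathcal R\,\mathcal D(h),\qquad\mathcal R=\mathcal O(de^{2\delta d}).$$

**Step 6: Weight of the bad states.** Fix $q$ as in the statement. Let $\mathcal B$ consist of the states with $z\notin\Omega$ or $\|x-\tilde y\|^2>\|p-\tilde y\|^2-\omega$. By (14), the states with $z\notin\Omega$ have weight at most one in each layer.

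For a bad state with $z\in\Omega$, apply Lemma 4 with $(b,m)=(b_k,m_k)$, and call its map $\mathcal A_k$. Either $m_k=0$ and the bracket in that lemma vanishes, or $b_k=\bar b$ and the bracket is at most $m_k\omega-m_k^2\xi$. Moreover, $x'\in K(\epsilon_{j-1})$ by convexity. Therefore

$$\Lambda U_{k,j-1}(\mathcal A_kz)\le\Lambda E_k(z,x)+\delta-a\mathbb 1\{k=S\}.$$

The left side does not depend on $x$, and $\mathcal A_k$ has determinant at least $\beta^d$. Integrating and using (16), these states have weight at most

$$e^{\ell_kd}e^{\delta d}\beta^{-d}Z_{k,j-1}\le\beta^{-d}e^{3\delta d}$$

in layer $k$. Thus $w(\mathcal B)\le B:=2(S+1)\beta^{-d}e^{3\delta d}$.

**Step 7: Conclusion.** For large $d$ we have $e^{ad}\ge8B$, so (17) gives $\tilde\pi_S\le w/(8B)$. Apply Lemma 5 with $T=16B\mathcal R=\mathcal O(d\beta^{-d}e^{5\delta d})$. Truncating the geometric time at $4T$ loses probability at most $1/4$.

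The procedure returns the final response if the final $z$ lies in $\Omega$, and returns $p$ otherwise. The output lies in $K(\epsilon)$ for every guess. For a correct guess, it makes the required progress with probability at least $1/4$. The procedure never uses $q$. ∎

### G. Proof of Lemma 7

Put $\gamma'=(1-M')^{-1/2}$. Choose $\gamma$ slightly larger than $(1-M_f)^{-1/2}$ and set $\beta=\gamma'/\gamma\in(1/\gamma,1)$. Use Lemma 6 with $\xi/2$ in place of $\xi$ and with a sufficiently small value of its parameter $\delta$. Any constant number of applications then fits the stated budget.

**Two levels.** We first show that every $\epsilon>0$ admits $\epsilon'\le\epsilon$ and a routine that always returns $p\in K(\epsilon)$ with $\|p-y\|\le\gamma$, and that achieves

$$\|p-y\|^2\le\gamma'^2\operatorname{dist}(y,K(\epsilon'))^2+\xi/2\tag{18}$$

with arbitrarily small constant failure probability.

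Let $I=\lceil(\gamma+1)^2/\omega\rceil+1$ and $\epsilon^{(I)}=\epsilon$. Let $\epsilon^{(t)}$ be the input level that Lemma 6 assigns to $\epsilon^{(t+1)}$. Lemma 3 gives $p_0\in K(\epsilon^{(0)})$ with $\|p_0-y\|\le\gamma$, and it supplies a level $\epsilon'\le\epsilon^{(0)}$. Apply Lemma 6 successively to obtain $p_1,\dots,p_I$, stopping early if $\|p_t-y\|>\gamma+2$. All these points lie in $K(\epsilon)$.

Let $q$ be the projection of $y$ onto $K(\epsilon')$. Then $\|\tilde y-y\|\le1$ and $\|p_0-\tilde y\|\le\gamma+1$. While (18) fails, each step decreases $\|p_t-\tilde y\|^2$ by $\omega$ with conditional probability at least $c$. Such steps cannot trigger the early stop, and $I$ of them are impossible. So some $p_t$ satisfies (18) with probability at least $c^I$. Repeat the experiment a constant number of times and return the point closest to $y$.

**One level.** Starting from $\epsilon_0$, let $\epsilon_{j+1}$ be the level that this routine assigns to $\epsilon_j$. Run it for $0\le j\le\lceil2\gamma^2/\xi\rceil$, obtaining points $p^{(j)}$. The numbers $\|p^{(j)}-y\|^2$ lie in $[0,\gamma^2]$, so some consecutive pair satisfies

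$$\|p^{(j+1)}-y\|^2\le\|p^{(j)}-y\|^2+\xi/2.$$

Return $p^{(j+1)}$. If all runs satisfy (18), then (10) holds with $\epsilon=\epsilon_{j+1}$. Only constantly many levels are used, and it suffices that $\varsigma$ be at most the smallest of them. ∎

### H. Proof of Theorem 1

We use an elementary discounting fact. Suppose $a_t\ge0$ and $a_{t+1}\le(1+\theta)a_t-e_t$, with $\theta>0$. Let $w_t$, $0\le t<T$, be probability weights proportional to $(1+\theta)^{-t}$. Telescoping gives

$$\sum_{t<T}w_te_t\le\frac{\theta a_0}{1-(1+\theta)^{-T}}.\tag{19}$$

**(a)** Fix $\tau$ with $\Phi_\tau<\mathcal E$. Fix a horizon $\Theta$ and let $T=\lceil\Theta/\eta\rceil$. The constants below do not depend on small $\eta$. Let $\bar g^t$ be the average column of $\mathbf G^t$, and put

$$u^t=x^0-\eta\sum_{s<t}\bar g^s,\qquad\Gamma_t=\max_{s<t}\|\mathbf G^s\|_{L^2}.$$

Each $\mathbf M^s$ is a convex combination of $\mathbf G^0,\dots,\mathbf G^s$. Assumption 2 and (2) therefore give, for $s<t$,

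$$\|\mathbf V^s(I-\mathbf J)\|_{L^2}\le\frac{2\Gamma_t}\rho,\qquad\|\mathbf X^t(I-\mathbf J)\|_{L^2}\le\frac{2\eta\Gamma_t}{\rho^2}.$$

The averages satisfy $\bar v^s=\bar m^s$, and hence $\bar x^t-u^t=\eta\frac{1-\lambda}\lambda(\bar m^{t-1}-\bar m^0)$ for $t\ge1$. Thus $\|x_i^t-u^t\|_{L^2}\le C\eta\Gamma_t$.

Smoothness and Assumption 3 now give $\Gamma_{t+1}\le C+C\eta\sum_{s\le t}\Gamma_s$. By Gronwall's inequality, $\Gamma_T=\mathcal O(1)$. So $\|x_i^t-u^t\|_{L^2}=\mathcal O(\eta)$ and $\|u^t-x^0\|_{L^2}=\mathcal O(1)$ throughout.

The admissible bias radius in (3) is $1$-Lipschitz in $x$. We can therefore write

$$\bar g^t=\bar h^t+e^t+\xi^t,\tag{20}$$

where the vectors $h_i^t$ satisfy (3) at $u^t$, $\|e^t\|_{L^2}=\mathcal O(\eta)$, and the $\xi^t$ are martingale differences with variance at most $\sigma^2$.

Put $r_t=\|u^t-x^*\|$ and $\theta=\eta\nu\tau$. By Lemma 1,

$$r_{t+1}^2\le(1+\theta)r_t^2-2\eta\nu\Big(F(u^t)-F^*-\Phi_\tau+\frac{\tau R^2}2\Big)-2\eta\langle\xi^t,u^t-x^*\rangle+\mathcal O_{L^1}(\eta^2).$$

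Apply (19). Since $w_t=\mathcal O(\eta)$, the weighted martingale sum has $L^2$ norm $\mathcal O(\sqrt\eta)$. Also $F(x_i^t)-F(u^t)=\mathcal O_{L^1}(\eta)$. Convexity gives, for $\hat x=\sum_tw_tx_i^t$,

$$F(\hat x)-F^*\le\Phi_\tau+\frac{\tau R^2}{2((1+\theta)^T-1)}+\mathcal O_{L^1}(\sqrt\eta).$$

Take $\Theta$ large, then $\eta$ small, and use Markov's inequality.

**(b)** Take $(p,b)$ as in Lemma 2. Then $c_1:=\sqrt{1-s_1^2}=(1-M_f)b/N$ and $b_0=c_1b-s_1p$. Consequently,

$$c_1R-s_1\zeta_*-b_0=c_1(R-b)+s_1(p-\zeta_*)\le\sqrt{(R-b)^2+(p-\zeta_*)^2}.$$

Choose $s$ close to $s_1$ and $t$ small. By (7) and (8), exponentially many queries are needed for every error below

$$\Psi(\zeta_*):=\frac{R^2}2-\frac12\inf_{(p,b)}\big[(R-b)^2+(p-\zeta_*)^2\big].$$

It remains to show that $\Psi\ge\Phi$. Suppose first that $\zeta_*>0$. Then $\Phi_\tau\to\infty$ as $\tau\downarrow M_f$, and (4) makes its derivative at $\tau=1$ positive. So there is an interior minimizer, which satisfies

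$$R^2=\frac{M_f(1-M_f)\zeta_*^2}{(\tau-M_f)^2}+\frac{\sigma_f^2}{\tau^2(1-M_f)}.\tag{21}$$

Set $b=\tau R$ and $p=\tau(1-M_f)\zeta_*/(\tau-M_f)$. Equation (21) says exactly that $(1-M_f)b^2=M_fp^2+\sigma_f^2$. We have $p-\zeta_*=M_f(1-\tau)\zeta_*/(\tau-M_f)$. Eliminating $\sigma_f^2$ with (21) gives

$$2\Phi_\tau=R^2-(R-b)^2-(p-\zeta_*)^2.$$

Hence $\Psi\ge\Phi$. The case $\zeta_*=0$ follows because $\Psi$ is continuous and $\Phi$ is nondecreasing in $\zeta_*$. ∎

### I. Proof of Theorem 2

We use the median-of-means estimator [20]. With $\mathcal O(k(1+\sigma^2/\varsigma^2))$ queries, it estimates $g_i(x)$ to within $\varsigma$ with failure probability at most $e^{-k}$. Taking $k=\mathcal O(d)$ makes $e^{\mathcal O(d)}$ estimates simultaneously accurate.

**(a)** By (3), the score

$$\mathcal S(x)=\|\bar g(x)\|+\frac1{1-\alpha}\Big(\frac\alpha n\sum_i\|g_i(x)\|+\sigma_f\Big)$$

is at least $\|\nabla F(x)\|$. If $\|x-x^*\|\le\epsilon$, then $\mathcal S(x)\le2(\alpha\zeta_*+\sigma_f)/(1-\alpha)+\mathcal O(\epsilon)$.

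Estimate the score to within $\mathcal O(\epsilon)$ on an $\epsilon$-net of $B(x^0,R)$, and return a point of least estimated score. The net has $e^{\mathcal O(d)}$ points. Since $F(\hat x)-F^*\le2R\|\nabla F(\hat x)\|$, the claim follows for small $\epsilon$.

**(b)** Take $x^0=0$, the vectors $e_i$ of Appendix B, and a fixed unit vector $v\in E^\perp$. Let $H$ be the Huber function with $H(0)=0$ whose derivative is the identity clipped to $[-\delta_*,\delta_*]$. Consider the two instances

$$f_i^\pm(x)=\zeta_*\langle e_i,x\rangle+H(\langle v,x\rangle\pm R).$$

Since $\|\nabla f_i^\pm\|\ge\zeta_*$, the constant answer $\zeta_*e_i$ satisfies (3) for both. Every output has error at least $H(R)\ge\delta_*R/2$ on one of them, because $\delta_*\le R$. Hence no algorithm succeeds on both with probability $2/3$. ∎

### J. Proof of Theorem 3

**Lower bound.** Let $\varepsilon<M_f$. In Lemma 2 we have $s_1^2=M_f$ and $b_0=0$. Take $\varepsilon<s^2<M_f$ and $t$ small, so that the right side of (7) exceeds $\varepsilon R^2/2$. For large $d$, (8) gives

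$$N_d(\varepsilon R^2/2)\ge\frac12\Big(\frac{1-s^2}{1-M_f}\Big)^{(d-n)/2}.$$

Let $s^2\downarrow\varepsilon$. For $\varepsilon=M_f$, the lower bound in (11) is trivial.

**Upper bound.** Subtract constants so that $f_i(x^*)=\min f_i=0$. Fix $0<M'<\varepsilon$. Choose $\eta$ small and $T$ large so that

$$\frac{M'}{(1-\eta)\big(1-(1+\eta M')^{-T}\big)}<\varepsilon.\tag{22}$$

Rescale lengths so that $2(1+\eta M')^TR^2=1$.

Implement each call by median of means. For the analysis, replace every estimate whose error exceeds $\varsigma$ by the exact mean. The resulting calls satisfy (9), and their laws depend only on the query point. With a factor $\mathcal O(d)$ in the number of queries, this ideal run agrees with the real run with arbitrarily high probability.

Assume that all $nT$ applications of Lemma 7 succeed. Fix an iteration with $r=\|y-x^*\|\le1$ and an agent. Let $q$ be the projection of $y$ onto the set $K(\epsilon)$ in (10). Put $D=\|y-q\|$ and $u=(1-M')(y-p)$. Both $p$ and $x^*$ lie in $K(\epsilon)$, so

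$$\langle y-p,y-q\rangle\ge D^2,\qquad\langle y-x^*,y-q\rangle\ge D^2.$$

Together with (10), the first inequality gives

$$\|u\|^2\le(1-M')D^2+\xi,\qquad\|u-(y-q)\|^2\le M'D^2+\xi.$$

Thus $u$ estimates the gradient of $\frac12\operatorname{dist}(\cdot,K(\epsilon))^2$ with relative bias $M'$, up to the small additive term. By Young's inequality,

$$2\langle u,y-x^*\rangle\ge2D^2-2r\sqrt{M'D^2+\xi}\ge D^2-M'r^2-\xi/M'.$$

Averaging over the agents yields

$$r_{t+1}^2\le(1+\eta M')r_t^2-\frac{\eta(1-\eta)}n\sum_iD_{i,t}^2+\frac{2\eta\xi}{M'}.$$

If $2T\xi/M'\le R^2$, induction gives $r_t\le1$ throughout, as Lemma 7 requires.

Smoothness gives $2f_i(y_t)\le(D_{i,t}+\sqrt{2\epsilon_0})^2$, and $D_{i,t}\le1$. By (19), (22) and convexity, the output satisfies $2(F(\hat x)-F^*)\le\varepsilon R^2$ once $\xi$ and $\epsilon_0$ are small enough.

The total number of queries is $\mathcal O(d)\big(\frac{1-M'}{1-M_f}\big)^{d/2}e^{\delta d}$, and communication takes at most $2nT$ rounds. Letting $M'\uparrow\varepsilon$ and $\delta\downarrow0$ proves (11). ∎

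### K. Proofs of the Corollaries

**Corollary 1.** Error $\varepsilon R^2/2$ implies $\|\hat x-x^*\|\le\sqrt{\varepsilon\kappa}\,R$. For $\varepsilon<1/\kappa$, a constant number of restarts therefore reaches distance $r$.

If $M_f\kappa<1$, choose $\varepsilon\in(M_f,1/\kappa)$ and use Theorem 1(a). Otherwise use Theorem 3 and let $\varepsilon\uparrow1/\kappa$. For the lower bound when $M_f\kappa>1$, apply Lemma 2 with $s^2=1/\kappa$ and $(1-t^2)R^2>r^2$. ∎

**Corollary 2.** Put $V=F-\frac1n\sum_i\inf f_i\ge0$. Smoothness gives $\frac1n\sum_i\|\nabla f_i\|^2\le2V$. The derivation of (20) needs only smoothness and bounded initial gradients, so it remains valid. Since $\|\bar h^t-\nabla F(u^t)\|^2\le2M_fV(u^t)$, the descent inequality gives

$$\mathbb EV(u^{t+1})\le(1+\eta M_f)\,\mathbb EV(u^t)-\frac\eta2\mathbb E\|\nabla F(u^t)\|^2+\mathcal O(\eta^2).$$

Apply (19) with $\theta=\eta M_f$, and return $x_i^t$ with probability $w_t$. Taking $\Theta$ large and then $\eta$ small proves the upper bound.

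For the lower bound, use Lemma 2 with $\zeta_*=0$, $s^2<M_f$ and $R^2=2\Delta_0/s^2$. On this instance, $\inf f_i=F^*=0$ and $F(0)=\Delta_0$. Strong convexity gives $\|\nabla F\|^2\ge2s^2F$. Take $s^2$ close to $M_f$ and $t$ small in (7) and (8). ∎
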